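# The Linear Capacity of Two-Level Private Information Retrieval with Separated Privacy Levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an $(N,T_1:K_1,T_2:K_2)$ two-level private information retrieval (PIR) system, a request among $K_1$ sensitive messages is hidden from any $T_1$ servers, and a request among all $K_2$ messages is hidden from any $T_2$ servers. We consider the range $T_2<T_1<N$, $K_1<K_2$, where Zhou, Tian, Sun and Plank left a gap between their bounds. We prove an explicit lower bound on the download cost of every linear scheme. We attain it, for every $K_1$, whenever the levels are separated in the sense that $T_1-T_2\ge 3T_2(T_2/N)^{K_2-K_1}$. This covers every system with $T_2=1$, and every choice of thresholds once there are enough ordinary messages. The converse uses Krylov subspaces of the queries and can be strictly stronger than the Shannon-type linear program. Without separation, it still determines the linear download cost to second order as $K_1$ grows. In two explicit parameter ranges, we also obtain the capacity over all schemes, linear or not.

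## 1 Introduction

The capacity of PIR from replicated servers is well understood when all messages receive the same protection. Sun and Jafar determined it without collusion [2] and with $T$ colluding servers [3]. Four later directions bear on this work.

1. *Collusion patterns.* The capacity is known for arbitrary colluding sets [4], provided each set must learn nothing about the request.
2. *Message-dependent privacy.* Zhou, Tian, Sun and Plank [1] introduced the two-level model. They gave two linear schemes, non-uniform successive cancellation (NS) and non-uniform block cancellation (NB), and a converse that they showed is not always tight. Nomeir, Meel and Ulukus [5] study message-dependent privacy for non-colluding servers with graph-based storage.
3. *Masked and shared queries.* Wang, Sun and Skoglund [6] found the capacity when every answer must be masked against an eavesdropper. D'Oliveira and El Rouayheb [7] build layered PIR schemes from secret sharing.
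4. *Linear capacity.* For coded storage with collusion, rank arguments give the linear capacity in some two-message cases [8], [9].

The question behind [1] is how much it costs to hide weakly protected messages among strongly protected ones. When $T_2<T_1<N$ and $2\le K_1<K_2$, the bounds of [1] do not meet, and we know of no published work that closes the gap.

We answer this question for linear schemes with separated levels. The ordinary messages must appear in a certain amount of the download, where they act as noise during a sensitive request. The best place for this noise is on the sums that involve the most sensitive messages. The resulting cost is piecewise linear in the amount of noise, with $K_1$ pieces.

The main difficulty is the converse. A general linear scheme is not made of sums with well-defined supports, and the usual entropy inequalities cannot justify treating it as if it were (Proposition 1). We let an operator act as a different scalar on each sensitive message. The growth of the resulting Krylov subspaces assigns integer "support sizes" to an arbitrary query space. These integers are the controllability indices of linear systems theory [10]. The construction is related to the use of tensor products with uniform matroids to derive rank inequalities [11], [12].

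**Notations:** We write $i:j=\{i,\dots,j\}$ and $x^+=\max(x,0)$. The space of linear forms in $W_k$ is $\mathcal F_k$, and $\mathcal F_S=\bigoplus_{k\in S}\mathcal F_k$. Entropies are in $q$-ary units.

## 2 Problem Formulation

We use the model of [1]. Each of $N$ servers stores independent uniform messages $W_1,\dots,W_{K_2}\in\mathbb F_q^L$. To retrieve $W_k$, the user sends queries $Q^{[k]}_{1:N}$ that are independent of the messages. Server $n$ returns $A_n^{[k]}$, a function of its query and the messages, consisting of $\ell_n$ symbols. The user must recover $W_k$ with zero error.

Messages $1:K_1$ are *sensitive* and the others are *ordinary*. Privacy requires the law of $Q^{[k]}_{\mathcal T}$ to be the same

- for all $k\in1:K_1$, whenever $|\mathcal T|=T_1$;
- for all $k\in1:K_2$, whenever $|\mathcal T|=T_2$.

The download cost is $D=\sum_n\mathbb E[\ell_n]/L$, which by privacy does not depend on $k$. The capacity $C$ is the supremum of $1/D$.

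A scheme is *linear* if each query determines a list of linear forms in $\mathcal F_{1:K_2}$, and the answer is the list of their values. The field, the message length, the query distribution and the number of forms are unrestricted. Let $D_{\rm lin}$ be the infimum of $D$ over linear schemes. The linear capacity is $1/D_{\rm lin}$.

Throughout, $1\le T_2<T_1<N$ and $1\le K_1<K_2$. The cases $T_1=T_2$, $T_1=N$ and $K_1=K_2$ are settled by [1], [3].

## 3 Main Result

Put $K=K_1$, $M=K_2-K_1$, and

$$a=\frac{T_1}N,\quad b=\frac{T_2}N,\quad \rho=\frac{a-b}{1-b},\quad \alpha=\frac{1-a}{a},\quad \gamma=\frac{1-a}{a-b},\quad \beta=b^M,\quad z=\frac{1-\beta}{1-b}.$$

Thus $z$ is the optimal cost of $T_2$-private retrieval from the ordinary messages alone [3].

For $t,j\in0:K$ define

$$\mu^{(t)}_j=c_t\binom Kj\alpha^{\min(j,t)}\gamma^{(j-t)^+},\qquad D_t=\sum_{j\ge1}\mu^{(t)}_j,\qquad z_t=\sum_{j>t}\mu_j^{(t)},$$

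where $c_t$ is chosen so that $\sum_{j=0}^K\mu^{(t)}_j=1/(1-a)$. We have

$$\frac{z_t}{1/(1-a)-z_t}=\frac{\sum_{j>t}\binom Kj\gamma^{j-t}}{\sum_{j\le t}\binom Kj\alpha^{j-t}}. \tag{1}$$

Since $\gamma>\alpha$, this gives $0=z_K<\dots<z_0$. Also $z_0=(1-\rho^K)/(1-a)\ge1/(1-b)>z$.

Let $\Phi$ be the piecewise linear function through the points $(z_t,D_t)$.

**Theorem 1.** *Every two-level system in the above range satisfies*

$$\Phi(z)\le D_{\rm lin}\le\Phi(z)+\frac{\beta}{1-b}.$$

*Moreover, $D_{\rm lin}=\Phi(z)$ if at least one of the following holds:*

- *(a) $T_1-T_2\ge3T_2(T_2/N)^M$;*
- *(b) $N-T_2\ge(K-1)T_2(T_2/N)^M$;*
- *(c) $z\le z_{K-1}$.*

On the first and last pieces of $\Phi$, nonlinear schemes cannot do better.

**Theorem 2.** *If $z\le z_{K-1}$, then*

$$\frac1C=\Phi(z)=\frac{1-a^K}{1-a}+a^{K-1}bz.$$

*If $z\ge z_1$ and (a) or (b) holds, then*

$$\frac1C=\Phi(z)=\frac{(1-\rho^K)(K+bz)}{K(1-a)+b(1-\rho^K)}.$$

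The next statement needs none of (a)–(c).

**Corollary 1.** *Fix $N,T_1,T_2,M$ and let $K\to\infty$. Then*

$$D_{\rm lin}=\frac{1-a^K}{1-a}+(1-o(1))\,a^Kz.$$

To compare Theorem 1 with the usual converse method, consider the *Shannon-type linear program*. For each request $k$, its variables are the joint entropies of subsets of $(A^{[k]}_{1:N},W_{1:K_2})$ given the queries. Its constraints are the polymatroid axioms, message independence, determinism of the answers, correctness, and the equalities between requests imposed by privacy.

**Proposition 1.** *For the $(3,2:3,1:4)$ system, $D_{\rm lin}=107/47$, whereas the Shannon-type linear program has a feasible point of cost $25/11<107/47$.*

We make three comments.

1. Condition (a) does not involve $K$. It holds if $T_2=1$, if $3T_2^2\le N$, or if $M\ge\log(3T_2)/\log(N/T_2)$.
2. The endpoints of $\Phi$ are known quantities. The value $D_K$ is the cost of $T_1$-colluding PIR [3], and $D_0$ is its cost with $T_2$ eavesdropped servers [6].
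3. The NS scheme costs $(1-a^K)/(1-a)+a^Kz$. Corollary 1 shows that its second-order term is asymptotically optimal among linear schemes. The corresponding term in the converse of [1] is smaller by the factor $T_2/T_1$.

Some download costs are compared below.

| System | Lower bound in [1] | Best scheme in [1] | $\Phi(z)$ | Shown optimal among |
|---|---|---|---|---|
| $(3,2:2,1:3)$ | $21/11$ | $2$ | $21/11$ | all schemes |
| $(3,2:3,1:4)$ | $61/27$ | $65/27$ | $107/47$ | linear schemes |
| $(3,2:3,1:5)$ | $187/81$ | $203/81$ | $7/3$ | all schemes |

## 4 A Gentle Start

### 4.1 Rows and slots

Fix distinct field elements $x_1,\dots,x_N$. A *row* is a polynomial $f(x)=\sum_{t<N}f_tx^t$ whose coefficients, called *slots*, are linear forms. Server $n$ receives $f(x_n)$ and returns its value. From these $N$ symbols the user learns the value of every slot.

We will repeatedly use the basic property of polynomial secret sharing:

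> **(P)** Suppose all slots lie in a subspace $\mathcal H$, and the first $T$ are independent, uniform on $\mathcal H$, and independent of the others. Then any $T$ evaluations are independent and uniform on $\mathcal H$.

We call the first $T$ slots *padded* and the others *free*. As in [7], free slots can fetch the interference that appears in other rows.

### 4.2 An example of the scheme

Consider $(3,2:3,1:4)$ with $L=141$. We use the following 107 rows, of which the *masked* ones also involve $W_4$.

| Sensitive support | Plain rows | Masked rows |
|---|---|---|
| each singleton | 17 | 0 |
| each pair | 3 | 11 |
| $\{1,2,3\}$ | 0 | 14 |

**Retrieving $W_1$.** Each row has two slots padded on its sensitive support. In a masked row, a uniform form in $W_4$ is added to the first slot, and the user discards that slot. The free slot of each row involving $W_1$ carries a uniform form in $W_1$.

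The remaining padded slots of support $\{1,2\}$ contain $2\cdot3+11=17$ interfering forms in $W_2$. These fill the 17 free slots of support $\{2\}$. Support $\{1,3\}$ is handled in the same way. The 14 interfering forms of support $\{1,2,3\}$ fill the 14 free slots of support $\{2,3\}$. The user obtains $3(17+6)+2(22+14)=141$ forms in $W_1$.

**Retrieving $W_4$.** Each row has one slot padded on its whole support. The 47 masked rows give 141 forms in $W_4$ once their interference is removed.

For each pair, six of the 11 interfering forms fit in the free slots of the plain rows on that pair. The other interfering forms are fetched one message at a time. This takes $2\cdot5+14=24$ of the 34 free slots of each singleton.

**Privacy and performance.** By (P), one server sees independent uniform forms on fixed supports, and two servers see a law common to requests $1,2,3$. Over a large field, the 141 desired forms are independent with high probability. The cost is $321/141=107/47$.

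## 5 Capacity Upper Bounds

### 5.1 Two standard tools

If $h$ is submodular, its average $h_t$ over sets of size $t$ is concave in $t$. This is the standard argument behind Han's inequality [13]. For a function of server sets with $h(\emptyset)=0$, it gives

$$h_N\le(1+\alpha)h_{T_1},\qquad h_N\le(1+\gamma)h_{T_1}-\gamma h_{T_2},\qquad h_{T_2}\ge\frac ba h_{T_1}. \tag{2}$$

Since queries and messages are independent, $H(A_{\mathcal T}\mid Q_{1:N},W_S)$ depends only on the law of $Q_{\mathcal T}$. The next lemma is the induction of [1], [3].

**Lemma 1.** *In any scheme, the average of $H(A_{\mathcal T}\mid Q_{1:N},W_{1:K})$ over $|\mathcal T|=T_2$ is at least $bzL$.*

*Proof.* Let $G_j$ be the same average conditioned on $W_{1:j}$. It does not depend on the request. Taking request $j+1$, concavity and correctness give $G_j\ge b(L+G_{j+1})$. Iterate from $G_{K_2}=0$. ∎

### 5.2 Krylov subspaces

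Extending the field does not change ranks, so choose distinct scalars $\lambda_1,\dots,\lambda_K$. Let $\Lambda$ act on $\mathcal F_{1:K}$ as multiplication by $\lambda_k$ on $\mathcal F_k$. For a subspace $U\subseteq\mathcal F_{1:K}$, put

$$U_s=U+\Lambda U+\dots+\Lambda^{s-1}U,\qquad d_s=\dim U_s,\qquad \sigma_j(U)=2d_j-d_{j-1}-d_{j+1},$$

with $U_0=0$ and $j\in1:K$. The minimal polynomial of $\Lambda$ has degree $K$, so $d_{K+1}=d_K$. Therefore

$$d_{s+1}-d_s=\sum_{j>s}\sigma_j,\qquad d_s=\sum_j\min(j,s)\sigma_j. \tag{3}$$

For intuition, if $U$ is spanned by forms whose nonzero message components are linearly independent, then $\sigma_j$ counts the forms involving exactly $j$ messages. Two properties of these counts hold for every $U$.

**Lemma 2.**

1. *For $s\in0:K$, we have $\sum_{k=1}^K\dim(U_s\cap\mathcal F_k)\le\sum_{j\le s}j\sigma_j(U)$.*
2. *If $\phi_j/j$ is nonnegative and nonincreasing on $1:K$, then $\sum_j\phi_j\sigma_j(U)$ is nondecreasing in $U$ under inclusion.*

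*Proof.* Let $\Gamma_s=\{v:\Lambda^tv\in U_s\text{ for all }t\in0:s\}$. It is isomorphic to the kernel of the map

$$(U_s)^{s+1}\to(U_{s+1})^s,\qquad(v_0,\dots,v_s)\mapsto(\Lambda v_{t-1}-v_t)_{t\in1:s}.$$

This map is onto. It suffices to produce $\Lambda^lu$ in position $t$ and zero elsewhere, for $u\in U$ and $l\in0:s$.

- If $l\ge t$, take $v_i=\Lambda^{l-t+i}u$ for $i<t$, and zero otherwise.
- If $l<t$, take $v_i=-\Lambda^{l-t+i}u$ for $i\ge t$, and zero otherwise.

In both cases all exponents lie in $0:s-1$. Hence, by (3),

$$\dim\Gamma_s=(s+1)d_s-sd_{s+1}=\sum_{j\le s}j\sigma_j.$$

The space $\Gamma_s$ contains $\bigoplus_k(U_s\cap\mathcal F_k)$, which proves item 1. It also grows with $U$. By summation by parts, the quantity in item 2 is a nonnegative combination of the numbers $\dim\Gamma_s$. ∎

### 5.3 Converse proof of Theorem 1

Fix a linear scheme and $r\in1:K$. For a server set $\mathcal T$ and a realization of its queries, define:

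- $V$, the span of the queried forms, and $U=V\cap\mathcal F_{1:K}$;
- $\zeta=\dim V-\dim U$, the rank of the columns belonging to ordinary messages;
- $e_k$, the rank of the columns belonging to $W_k$ and the ordinary messages;
- $U^k$, the image of $U$ on deleting the $\mathcal F_k$ component;
- $\iota_{s,k}=\dim(U_s\cap\mathcal F_k)$.

Here $k\in1:K$. Write $\langle\cdot\rangle_i$ for the expectation averaged over $|\mathcal T|=T_i$. By privacy, these averages are the same for all sensitive requests.

**Step 1: side information.** For $s\in0:K-1$, let $Y_{s,k}=(\Lambda-\lambda_k)U_s$. This space involves only sensitive messages other than $W_k$. It satisfies

$$\dim Y_{s,k}=\dim(U^k)_s=d_s-\iota_{s,k},\qquad U+Y_{s,k}=U_{s+1}.$$

Define

$$\theta_{s,k}=\dim(V+Y_{s,k})-\dim Y_{s,k}=\zeta+\sum_{j>s}\sigma_j(U)+\iota_{s,k}, \tag{4}$$

$$\eta_{s,k}=\theta_{s,k}-\iota_{s+1,k}=\zeta+\sum_{j>s}\sigma_j(U^k). \tag{5}$$

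Let the request be $k$, and reveal $Y=Y_{s,k}(1:N)$ to the user. The function

$$h(\mathcal T)=\dim(V(\mathcal T)+Y)-\dim Y$$

is submodular. Since $Y_{s,k}(\mathcal T)\subseteq Y\subseteq\mathcal F_{(1:K)\setminus k}$, we have $e_k(\mathcal T)\le h(\mathcal T)\le\theta_{s,k}(\mathcal T)$.

Correctness gives $\mathcal F_k\subseteq U(1:N)$, so $h(1:N)=L+\eta_{s,k}(1:N)$. Apply the first inequality of (2) when $s<r$ and the second when $s\ge r$. With $w_s=\alpha$ for $s<r$ and $w_s=\gamma$ for $s\ge r$, this yields

$$L+\mathbb E\,\eta_{s,k}(1:N)\le(1+w_s)\langle\theta_{s,k}\rangle_1-\mathbf 1_{s\ge r}\,\gamma\langle e_k\rangle_2. \tag{6}$$

**Step 2: weights.** Put $\kappa=\gamma-\alpha=\gamma b/a$ and $j^*=\max(j,r)$. Set $\psi_K=0$ and define, for $j=K,\dots,1$,

$$j\psi_{j-1}=1+\alpha(K-j)\psi_j+\kappa(K-j^*)\psi_{j^*}. \tag{7}$$

If $\psi_j\ge\dots\ge\psi_K$ and $j<K$, the right side at $j$ is at least its value at $j+1$. Downward induction therefore gives $j\psi_{j-1}\ge(j+1)\psi_j$.

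In particular, $\Delta_s=\psi_s-\psi_{s+1}\ge0$ and $\psi_0\ge(j+1)\psi_j$. Thus $\phi_j=\psi_0-\psi_j\ge0$ satisfies

$$(j+1)\phi_j-j\phi_{j+1}=\psi_0-(j+1)\psi_j+j\psi_{j+1}\ge0.$$

By (5) and item 2 of Lemma 2, the quantity

$$\sum_s\Delta_s\eta_{s,k}=\psi_0\zeta+\sum_j\phi_j\sigma_j(U^k)$$

is nondecreasing in $\mathcal T$. After weighting (6) by $\Delta_s$ and summing, we may therefore replace $\mathbb E\,\eta_{s,k}(1:N)$ by $\langle\eta_{s,k}\rangle_1$. We obtain

$$\psi_0L+\gamma\psi_r\langle e_k\rangle_2\le\sum_s\Delta_s\langle\iota_{s+1,k}+w_s\theta_{s,k}\rangle_1. \tag{8}$$

**Step 3: summing over requests.** Put $v=\langle\dim V\rangle_1$ and $\bar\sigma_j=\langle\sigma_j(U)\rangle_1$. Item 1 of Lemma 2 and (4) give

$$\sum_k\langle\iota_{s+1,k}\rangle_1\le\sum_{j\le s+1}j\bar\sigma_j,\qquad\sum_k\langle\theta_{s,k}\rangle_1\le Kv-\sum_{j\le s}(K-j)\bar\sigma_j.$$

Sum (8) over $k$ and insert these bounds. The coefficient of $\bar\sigma_j$ is

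$$j\psi_{j-1}-(K-j)(\alpha\psi_j+\kappa\psi_{j^*})=1-\kappa\psi_r(r-j)^+,$$

by (7). Hence

$$K\psi_0L+\gamma\psi_r\sum_k\langle e_k\rangle_2\le(\alpha\psi_0+\kappa\psi_r)Kv+\sum_j\bigl(1-\kappa\psi_r(r-j)^+\bigr)\bar\sigma_j. \tag{9}$$

**Step 4: comparing the two levels.** The function $\Psi(\mathcal T)=r\zeta+d_r$ is submodular. To see this, split each queried form into its sensitive part $u'$ and its ordinary part $u''$. Take $r$ copies of the space of ordinary forms. For each $t\in0:r-1$, form the vector consisting of $\Lambda^tu'$ and of $u''$ in copy $t$.

The span of these vectors projects onto a space of dimension $r\zeta$ in the copies, and the kernel of this projection is $U_r$. So $\Psi$ is a rank function.

The space $U_r$ lies in the direct sum of the projections of $U$ onto the $\mathcal F_k$, which have dimensions $e_k-\zeta$. Thus $\sum_ke_k\ge\Psi+(K-r)\zeta$. By (2), (3) and Lemma 1,

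$$\sum_k\langle e_k\rangle_2\ge\frac ba\Bigl(rv-\sum_j(r-j)^+\bar\sigma_j\Bigr)+(K-r)bzL.$$

Insert this into (9). The terms containing $(r-j)^+$ cancel, because $\gamma b/a=\kappa$. Finally, $\sum_j\bar\sigma_j=v-\langle\zeta\rangle_1\le v-bzL$ and $v\le aDL$. Therefore

$$K\psi_0\bigl(1-(1-a)D\bigr)\le a\kappa(K-r)\psi_r(D-z)+aD-bz. \tag{10}$$

**Step 5: identifying the line.** Let $t\in\{r-1,r\}$. Put $a_j=a$ for $j\le t$ and $a_j=a-b$ for $j>t$. The definition of $\mu^{(t)}$ gives

$$j\,a_j\,\mu^{(t)}_j=(1-a)(K-j+1)\,\mu^{(t)}_{j-1}. \tag{11}$$

Multiply (7) by $a_j\mu_j^{(t)}$ and sum over $j\in1:K$. Since $a\alpha=(a-b)\gamma=1-a$, the sum telescopes to

$$(1-a)K\psi_0\mu_0^{(t)}=a\kappa(K-r)\psi_r(D_t-z_t)+aD_t-bz_t.$$

Now $(1-a)\mu^{(t)}_0=1-(1-a)D_t$. So (10) is an equality at both $(z_r,D_r)$ and $(z_{r-1},D_{r-1})$. Choosing $r$ with $z\in[z_r,z_{r-1}]$ proves $D\ge\Phi(z)$. ∎

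Inequality (10) also shows that every slope of $\Phi$ lies in $(0,1)$.

### 5.4 Converse proof of Theorem 2

For $r=K$, solving (7) gives $K\psi_0=(a^{-K}-1)/\alpha$. Then (10) reads

$$D\ge\frac{1-a^K}{1-a}+a^{K-1}bz.$$

Theorem 1 of [1] proves this inequality for all schemes.

For $r=1$, we have $K\psi_0=(\rho^{-K}-1)/\gamma$ and $a\kappa(K-1)\psi_1=b(\psi_0-1)$. Then (10) reads

$$(1-a)D\ge(1-\rho^K)\bigl(1-b(D-z)/K\bigr). \tag{12}$$

We prove (12) for an arbitrary scheme. For $t\in\{T_1,T_2\}$, let $g_t(i)$ be the average of $H(A_{\mathcal T}\mid Q_{1:N},W_{(1:K)\setminus I})/L$ over $|\mathcal T|=t$ and $i$-subsets $I\subseteq1:K$, under any sensitive request.

Choosing the request inside $I$, correctness and the second inequality of (2) give

$$g_{T_1}(i)\ge\rho\bigl(1+g_{T_1}(i-1)\bigr)+(1-\rho)g_{T_2}(i).$$

Put $u=g_{T_2}(K)/b\le D$ and $\delta=(u-z)/K$. Since the messages are independent, the entropy above is submodular in $I$. Concavity and Lemma 1 thus give $g_{T_2}(i)\ge b(z+i\delta)$.

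It follows that $y_i=g_{T_1}(i)-b(z+i\delta)$ satisfies $y_0\ge0$ and $y_i\ge\rho(1-b\delta+y_{i-1})$. Hence $y_K\ge(1-b\delta)(1-\rho^K)/\gamma$. On the other hand, (2) gives $y_K\le(a-b)u$. This proves (12) with $u$ in place of $D$, and therefore (12) itself. ∎

### 5.5 Proof of Proposition 1

Here $z=1$, $(z_2,D_2)=(3/14,15/7)$ and $(z_1,D_1)=(4/3,7/3)$. Condition (a) holds, so Theorem 1 gives $D_{\rm lin}=107/47$.

For the feasible point, take $L=33$. Assign the value $g_t(S)+33(4-|S|)$ to any $t$ answers together with the messages outside $S$, where $g_0=0$. Each vector below is indexed by $|S\cap(1:3)|=0,1,2,3$.

| | $4\notin S$ | $4\in S$ |
|---|---|---|
| $g_1$, any request | $(0,14,21,25)$ | $(11,16,21,25)$ |
| $g_2$, sensitive request | $(0,28,42,50)$ | $(11,30,42,50)$ |

For a sensitive request $k$, put $g_3(S)=33\cdot\mathbf 1_{k\in S}+g_2(S\setminus k)$. For request 4, put $g_3(S)=33\cdot\mathbf 1_{4\in S}+g_1(S\setminus4)$ and $g_2=(g_1+g_3)/2$.

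Direct inspection shows the following.

- Each $g_t$ is submodular, with increments at most 33.
- Each $g_t-g_{t-1}$ is nonnegative, nondecreasing in $S$, and nonincreasing in $t$.

These imply all the elemental Shannon inequalities. The other constraints hold by construction, and the cost is $3\cdot25/33=25/11$. ∎

## 6 The Partially Masked Scheme

We first construct an exactly private scheme that decodes with probability $1-O(1/q)$. We then remove the error.

### 6.1 Specifying the row parameters

Write $z=\xi z_r+(1-\xi)z_{r-1}$ with $\xi\in[0,1]$, and set

$$\mu_j=\xi\mu_j^{(r)}+(1-\xi)\mu_j^{(r-1)},\qquad\nu_j=\xi\mu_j^{(r)}\mathbf 1_{j>r}+(1-\xi)\mu_j^{(r-1)}\mathbf 1_{j\ge r},\qquad\omega_j=\mu_j-\nu_j.$$

Then $\sum_j\nu_j=z$ and $\sum_{j\ge1}\mu_j=\Phi(z)$.

For each nonempty $S\subseteq1:K$ of size $j$, *group* $S$ has $L\omega_j/\bigl(N\binom Kj\bigr)$ plain rows and $L\nu_j/\bigl(N\binom Kj\bigr)$ masked rows. Each row has a sensitive support $P$ and an ordinary support $J$, assigned as follows.

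- Plain rows have $J=\emptyset$.
- For each nonempty set $J$ of ordinary messages, a fraction $\pi_J=(1-b)^{|J|}b^{M-|J|}/(1-\beta)$ of each group's masked rows has ordinary support $J$.
- Rows in group $S$ have $P=S$, except for the masked rows of group $1:K$, which we call *thinned*.
- Among the thinned rows with a given $J$, a fraction $(1-b)^{|P|}b^{K-|P|}$ has sensitive support $P$, for each $P\subseteq1:K$.

The number of masked rows with $|P|=j$ is thus $L\tilde\nu_j/N$, where

$$\tilde\nu_j=\nu_j\mathbf 1_{j<K}+\nu_K\binom Kj(1-b)^jb^{K-j}.$$

All proportions are rational, and we choose $L$ to make every count below an integer. The following lemma is proved in the appendix.

**Lemma 3.**

1. *For $j\in1:K$, we have $j\bigl(a\omega_j+(a-b)\nu_j\bigr)=(1-a)(K-j+1)\mu_{j-1}$.*
2. *We have $\sum_jj\bigl(\omega_j+(1-b)\nu_j\bigr)=K$.*
3. *Under (a), (b) or (c), every $s\in1:K$ satisfies*
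$$\frac\beta z\sum_{j\le s}j\tilde\nu_j\le(1-b)\sum_{j\le s}j\omega_j.$$

### 6.2 Encoding, decoding, privacy, and performance

For a slot $f$, let $f^-$ denote $f$ with its component in the desired message deleted. In every row whose support contains the desired message, the free slots carry fresh uniform forms in that message. Unused free slots are zero.

**Encoding a sensitive request $k$.** Each masked row receives $T_2$ independent uniform forms in $\mathcal F_J$, called its *masks*. These are added to its first $T_2$ slots.

The first $T_1$ slots of every row also receive independent pads, each a uniform form in $\mathcal F_P$. In a thinned row, each pad additionally contains a random combination of the masks of all thinned rows with the same $J$ and a strictly larger $P$. The coefficients are independent and uniform. Given the masks, the pads of a row are therefore uniform on a space $\mathcal H$ that does not depend on $k$.

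The remaining free slots are filled as follows.

*Rows that are not thinned.* Consider a row of group $S\ni k$. For each padded slot $f$ with no mask, put $f^-$ in a free slot of group $S\setminus k$. There are $T_1$ such slots in a plain row and $T_1-T_2$ in a masked row. If $S=\{k\}$, then $f^-=0$ and nothing is needed.

*Thinned rows.* Fix $J$ and $P\not\ni k$. Call the thinned rows with sensitive support $P$ or $P\cup k$ a *class*. If the class has $g$ rows, then $bg$ of them have support $P$. The others have $T_2(1-b)g=(N-T_2)bg$ slots with their own mask.

Choose $(N-T_1)bg$ of those slots, and forward each $f^-$ to a free slot of a row of the class with support $P$. The form $f^-$ lies in that row's space $\mathcal H$.

The forwarded forms and the padded slots of support $P$ give $T_2g$ *known forms*, none involving $W_k$. The class also has $T_2g$ masks. For fixed $J$, consider the square matrix of coefficients of all masks in all known forms. It is block triangular under inclusion of $P$.

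Within a class, order the masks as those of support $P$, those of the forwarded slots, and the rest. Order the known forms as the first $T_2$ slots of the rows of support $P$, the forwarded forms, and the rest. The diagonal block is then

$$\begin{pmatrix}I&*&*\\0&I&0\\0&*&G\end{pmatrix},$$

where $G$ is a uniform square matrix of size $(T_1-T_2)bg$.

With probability $1-O(1/q)$, the whole matrix is invertible. In that event, every mask is a combination of known forms plus an element of $\mathcal F_{(1:K)\setminus k}$. The same then holds for $f^-$, for each unforwarded padded slot $f$ of a thinned row involving $W_k$.

Put that element of $\mathcal F_{(1:K)\setminus k}$ in a free slot of group $(1:K)\setminus k$. (It is zero if $K=1$.) If the matrix is singular, put zero. Each class needs

$$T_1(1-b)g-(N-T_1)bg=(T_1-T_2)g$$

such slots, the same number as $g$ masked rows that are not thinned.

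In total, a group $S\ni k$ of size $j\ge2$ sends $L(a\omega_j+(a-b)\nu_j)/\binom Kj$ forms to group $S\setminus k$. That group has $L(1-a)\mu_{j-1}/\binom K{j-1}$ free slots. These numbers agree by item 1 of Lemma 3.

**Encoding an ordinary request $m$.** No masks are used. Each row has $T_2$ independent pads, uniform on $\mathcal F_{P\cup J}$. For every padded slot $f$ of a row with $m\in J$, we fetch $f^-$.

If $J\ne\{m\}$, use a free slot with supports $P$ and $J\setminus m$. The counts agree because $T_2\pi_J=(N-T_2)\pi_{J\setminus m}$.

If $J=\{m\}$, then $f^-\in\mathcal F_P$. There are $L\beta\tilde\nu_j/z$ such forms with $|P|=j$. The plain rows with support size $i$ have $L(1-b)\omega_i$ free slots. We fetch the forms through these slots by a splitting step of the kind used in gradient coding [14].

Let $1\le i\le j=|P|$. We claim that any $\binom{j-1}{i-1}$ forms on $P$ can be computed from one slot for each $i$-subset of $P$.

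Take a $\binom{j-1}{i-1}\times\binom ji$ MDS generator matrix $B$, with columns indexed by these subsets. For each $l\in P$, the columns containing $l$ form an invertible matrix. So there is a vector $y_l$ of forms in $\mathcal F_l$, supported on those columns, such that $By_l$ is the $\mathcal F_l$ component of the required forms. Fill the slots with $\sum_ly_l$ and decode by applying $B$.

Give a form or slot a weight equal to its support size. Splitting preserves total weight, since $j\binom{j-1}{i-1}=i\binom ji$. Assign the forms in increasing order of $j$ to slots of support size at most $j$, treating all supports of equal size alike. Item 3 of Lemma 3 says that the available weight never runs out.

**Decoding and correctness.** For a sensitive request, a plain or thinned row involving $W_k$ yields $N$ forms in $W_k$. Any other masked row involving $W_k$ yields $N-T_2$. A fraction $1-b$ of the thinned rows involves $W_k$, so the total is

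$$\frac LK\sum_jj\bigl(\omega_j+(1-b)\nu_j\bigr)=L.$$

For an ordinary request, $(L/N)z\sum_{J\ni m}\pi_J=L/N$ rows involve $W_m$, and each yields $N$ forms.

In both cases the $L$ desired forms are independent and uniform. They determine the message with probability $1-O(1/q)$.

**Privacy.** For a sensitive request $k$, condition on all masks. Order the rows as follows: those involving $W_k$, then the other thinned rows, then the rest. The free slots of each row lie in its space $\mathcal H$, and are either fresh or determined by the randomness of earlier rows.

By (P), any $T_1$ servers see the evaluations of each row's mask polynomial plus independent uniform elements of its $\mathcal H$, independently across rows. This law does not depend on $k$.

Now restrict this law to $T_2$ servers, and reveal the rows and their masks in decreasing order of $|P|$. A row's space $\mathcal H$ depends only on earlier masks. Its own mask polynomial has $T_2$ independent uniform evaluations in $\mathcal F_J$. So the servers see independent uniform elements of $\mathcal F_{P\cup J}$, independently across rows.

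For an ordinary request, (P) gives this same law, by ordering the rows involving $W_m$ first. Both privacy requirements therefore hold exactly.

**Removing the error.** We may take the user's randomness to be uniform on a finite set $\Omega$ common to all requests. For any $\epsilon>0$ and large $q$, a fraction at least $1-\epsilon$ of $\Omega$ permits decoding.

Let each message consist of $\lceil(1-\epsilon)|\Omega|\rceil$ blocks of length $L$, over a sufficiently large extension field. The servers encode each message into $|\Omega|$ blocks with a fixed MDS code. The user runs the scheme once for each coded block position, using every element of $\Omega$ exactly once, in uniformly random order.

Enough blocks are always recovered, so the error is zero. A colluding set sees a uniformly shuffled multiset of queries, and this multiset is determined by its original query law. Privacy and linearity are thus preserved.

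**Performance.** The cost is at most $\Phi(z)/(1-\epsilon)$. This proves the equality in Theorem 1 and the achievability part of Theorem 2.

For the unconditional upper bound, use the parameters for $z'=1/(1-b)$ in place of $z$, and let every masked row involve all ordinary messages. Sensitive requests are handled as above. For an ordinary request, the free slots of the masked rows already give $(1-b)z'L=L$ desired forms, so item 3 of Lemma 3 is not needed. Since the slopes of $\Phi$ are below one,

$$D_{\rm lin}\le\Phi(z')\le\Phi(z)+\frac{\beta}{1-b}.\qquad\blacksquare$$

## 7 Conclusion

We determined the linear capacity of two-level PIR for any number of sensitive messages when the privacy levels are separated. The converse holds without separation, and it gives the second-order linear download cost for all thresholds $T_2<T_1<N$.

Two questions remain open. We do not know the exact linear capacity when (a), (b) and (c) all fail. We also do not know whether nonlinear schemes can beat $\Phi$ on its middle pieces. By Proposition 1, ruling this out requires more than the Shannon-type linear program.

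## Appendix

*Proof of Lemma 3.* Item 1 is the convex combination of (11) for $t=r$ and $t=r-1$. Summing it over $j$ and using $\sum_{j\ge0}\mu_j=1/(1-a)$ gives item 2.

For item 3, put $p=\sum_jj\omega_j/K$ and $\bar\nu=\sum_j(K-j)\nu_j/K$. Item 2 gives

$$p=\beta+(1-b)\bar\nu\ge\beta.$$

First let $s<r$. Only thinned rows contribute to the left side, which equals

$$\frac{\beta\nu_K}z(1-b)K\,\Pr[\mathrm{Bin}(K-1,1-b)\le s-1].$$

The sequence $j\omega_j$ is a nonnegative combination of initial segments of the sequence $\Pr[\mathrm{Bin}(K-1,1-a)=j-1]$. The right side is therefore at least

$$(1-b)Kp\,\Pr[\mathrm{Bin}(K-1,1-a)\le s-1].$$

This suffices, since $p\ge\beta$, $\nu_K\le z$ and $a>b$.

Now let $s\ge r$. The right side equals $(1-b)Kp$, and the left side is at most $\beta K(z-\bar\nu-b\nu_K)/z$. Using $(1-b)z=1-\beta$, it is enough to prove

$$\bar\nu\ge\tau(z-\nu_K),\qquad\tau=\frac{b\beta}{1-b+b\beta}.$$

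Define a random variable $X$ by $\Pr[X=K-j]=\nu_j/z$. The last inequality becomes

$$\mathbb EX\ge\tau K\Pr[X\ge1]. \tag{13}$$

Under (c), $X=0$ and (13) holds. It also holds whenever $\tau K\le1$, which is condition (b).

Assume (a), that is, $3b\beta\le a-b$. Then $\tau\le\rho/(3+\rho)$. Also $3\beta^2\le1-\beta$, so $\beta<1/2$. Put $x=\rho K$. We may assume $x>3+\rho$, since otherwise $\tau K\le1$.

Let $B_j=\Pr[\mathrm{Bin}(K,1-\rho)=j]$, which is proportional to $\binom Kj\gamma^j$. The ratio $\mu_j^{(t)}/B_j$ is nonincreasing in $j$ and constant for $j\ge t$. That constant is at most $\sum_j\mu_j^{(t)}=1/(1-a)$, so $\nu_j\le B_j/(1-a)$.

Thus the likelihood ratio of $X$ with respect to $\mathrm{Bin}(K,\rho)$ is at most $1/f$, where $f=(1-a)z=(1-\rho)(1-\beta)$. Its variance is at most $1/f-1$. By the Cauchy–Schwarz inequality,

$$|\mathbb EX-x|^2\le x(1-\rho)\Bigl(\frac1f-1\Bigr)=x\Bigl(\rho+\frac\beta{1-\beta}\Bigr)\le x(1+\rho).$$

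Since $(1+\rho)(3+\rho)\le(2+\rho)^2$,

$$\mathbb EX\ge x\Bigl(1-\sqrt{\tfrac{1+\rho}{3+\rho}}\Bigr)\ge\frac x{3+\rho}\ge\tau K.$$

This proves (13). ∎

*Proof of Corollary 1.* The upper bound is the cost of the linear NS scheme [1, Theorem 1].

For the lower bound, put $P_t=\Pr[\mathrm{Bin}(K,1-a)\le t]$. The definitions give

$$\frac1{1-a}-D_t=c_t=\frac{a^K}{P_t}\Bigl(\frac1{1-a}-z_t\Bigr).$$

For $z\in[z_r,z_{r-1}]$, it follows that

$$\Phi(z)\ge\frac1{1-a}-\frac{a^K}{P_{r-1}}\Bigl(\frac1{1-a}-z\Bigr).$$

It remains to show that $P_{r-1}\to1$. Fix a small $\epsilon>0$, and take $t=\lfloor(1-a+\epsilon)K\rfloor$ and $j=\lfloor(1-a+2\epsilon)K\rfloor$. The ratio (1) is at least

$$\Pr[\mathrm{Bin}(K,1-a)=j]\,(\gamma/\alpha)^{j-t}=\exp\bigl(\epsilon K\ln(\gamma/\alpha)-O(\epsilon^2K+\ln K)\bigr).$$

This tends to infinity when $\epsilon$ is small enough. Thus $z_t\to1/(1-a)>z$, so eventually $r>t$. Hence $P_{r-1}\ge P_t\to1$. ∎
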